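\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{A Short Proof of the Delay Asymptotics for Quickest Change Detection Against a Covert Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider quickest change detection in discrete time when an adversary selects the post-change distribution as a function of the false alarm constraint $\gamma$. Ramtin, Nain and Towsley found the asymptotics of the optimal worst-case delay as $\gamma\to\infty$, assuming that the overshoots of the sequential probability ratio test vanish. We give a short, self-contained proof of their result. Two one-step drift computations bound the optimal delay from below and from above at finite $\gamma$. The bounds match under a Lindeberg-type condition, which the overshoot assumption implies. The proof needs neither the exact optimality of the CuSum procedure nor its renewal representation. For Gaussian and exponential observations the condition follows from a bound on a third moment.
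\end{abstract}

\begin{IEEEkeywords}
Quickest change detection; Covert adversary; CuSum procedure; Lindeberg condition.
\end{IEEEkeywords}

\section{Introduction}

In {\it quickest change detection} (QCD), a detector watches a stream of observations whose distribution switches at an unknown time \cite{Poor}. It seeks a small average detection delay (ADD) while keeping the average time to false alarm (AT2FA) at least $\gamma$. For fixed distributions, Lorden \cite{Lorden} showed that the best worst-case ADD is of order $\log\gamma$, and Moustakides \cite{M86} showed that Page's Cumulative Sum (CuSum) procedure \cite{Page} attains it exactly.

An adversary who knows $\gamma$ can lengthen this delay by moving the post-change distribution toward the pre-change one as $\gamma$ grows. In a terminology that comes from covert communication \cite{Bash,Huang}, the adversary is {\it covert} when the best ADD is of order $\gamma$. Non-stationary adversaries are treated in \cite{R24}, and a Brownian model, in which ADD and AT2FA have closed forms, in \cite{RNT25}. The Bayesian problem in \cite{Lo} is of another kind, since there it is the detector who hides.

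The work closest to ours is that of Ramtin, Nain and Towsley \cite{RNT}. Their main result \cite[Prop.~3.3]{RNT} says that the Brownian formula for the optimal delay is asymptotically correct in discrete time, provided that the expected overshoots of the Sequential Probability Ratio Test (SPRT) tend to zero. Their proof, the only one we know of, first finds the error probabilities and mean durations of the SPRT. It then passes to CuSum through Page's renewal formula, invokes the optimality theorem of \cite{M86}, and solves for the optimal threshold. Along the way two limits are interchanged, and estimates obtained for a fixed threshold are used at a threshold that moves with $\gamma$. Both steps require a uniformity that is not established there.

We prove the same result, under the same hypothesis, without any of these steps. One potential function gives a lower bound on the delay of every stopping time, and another gives an upper bound for CuSum. Both bounds hold at finite $\gamma$, so uniformity is not an issue. The overshoot hypothesis is used once, to show that large values of the log-likelihood ratio are negligible. No result on sequential detection is assumed.

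The idea behind the lower bound is due to Moustakides \cite{M04}, who used it to prove the optimality of CuSum in continuous time; see also \cite{Beibel,Shiryaev} for the Brownian case. What we add is a formulation that works in discrete time and loses only a third-order term at each step.

Section~\ref{sec:basic} sets up the problem. Section~\ref{sec:main} proves the two bounds and the main result, Proposition~\ref{prop:main}. Section~\ref{sec:app} treats Gaussian and exponential observations, and Section~\ref{sec:conclusion} concludes.

\section{Basic facts on Lorden's problem and the CuSum rule}
\label{sec:basic}

Let $q$ and $q_\gamma$ be distinct probability density functions (pdfs) on a measurable space. The observations $X_1,X_2,\ldots$ are independent, and $\F_k=\sigma(X_1,\ldots,X_k)$. Under $\Prob_0$ they all have pdf $q$, and under $\Prob_1$ they all have pdf $q_\gamma$. Put
\[
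Y_k=\log\frac{q_\gamma(X_k)}{q(X_k)},\qquad Y=Y_1,\qquad S_k=Y_1+\cdots+Y_k,\qquad S_0=0.
\]
As in \cite{RNT}, $Y$ is integrable under both measures. In particular $\Prob_0$ and $\Prob_1$ are equivalent on each $\F_k$, and the Kullback--Leibler divergences
\[
D_0:=D(q\|q_\gamma)=-\E_0[Y],\qquad D_1:=D(q_\gamma\|q)=\E_1[Y]
\]
are finite and positive. Dependence on $\gamma$ is left implicit.

Let $\E^{(t)}$ denote expectation when the pdf is $q$ before time $t$ and $q_\gamma$ from time $t$ on. The worst-case delay of a (possibly infinite) stopping time $T$, and the optimal delay, are
\[
d(T)=\sup_{k\geq0}\ \operatorname{ess\,sup}\ \E^{(k+1)}[(T-k)^+\mid\F_k],
\qquad
n(\gamma)=\inf\{d(T):\E_0[T]\geq\gamma\}.
\]
The CuSum statistic and the CuSum rule with threshold $h>0$ are
\[
R_0=0,\qquad R_{k+1}=(R_k+Y_{k+1})^+,\qquad \tau_h=\inf\{k:R_k\geq h\}.
\]
Resetting $R_k$ to zero can only postpone the alarm, so $d(\tau_h)=\E_1[\tau_h]$.

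We work with the nonnegative functions
\[
f(x)=e^x-x-1,\qquad g(x)=e^{-x}+x-1,
\]
which vanish at $0$, increase on $[0,\infty)$, and satisfy $f'(x)=e^xg'(x)$. Since $\E_0[e^Y]=\E_1[e^{-Y}]=1$,
\begin{equation}
\label{step}
\E_0[f(x+Y)]=f(x)+D_0,\qquad \E_1[g(x+Y)]=g(x)+D_1,\qquad x\in\R.
\end{equation}

Define $G$ on $[0,\infty)$ by $G(f(h))=g(h)$ for $h\geq0$. This is the mapping $G$ of \cite{RNT25,RNT}.\footnote{If $y=f(h)$, then $w=-e^h\leq-1$ satisfies $we^w=-e^{-1-y}$. Thus $w=W_{-1}(-e^{-1-y})$, where $W_{-1}$ is the lower real branch of the Lambert function. As $h=-1-y-w$, we get $G(y)=e^{1+y+w}-w-y-2$, which is the definition given there.}
We have $G(0)=0$ and $G'(f(h))=e^{-h}$. Hence $G$ is increasing and concave, and $G(y)/y$ decreases strictly from $1$ to $0$ as $y$ goes from $0$ to $\infty$. In particular,
\begin{equation}
\label{concave}
\min(1,c)\,G(y)\leq G(cy)\leq\max(1,c)\,G(y),\qquad c,y>0.
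\end{equation}
Also $G(y)\sim\log y$ as $y\to\infty$, because $g(h)\sim h\sim\log f(h)$. Throughout, $u\sim v$ means $u/v\to1$.\footnote{This is the sense in which $\sim$ is used in the proofs of \cite{RNT}, although the paragraph on notation there describes it additively. For instance, those proofs use $G(y)\sim\log y$, while $G(y)-\log y\to-1$.}

Our only tool is the following standard lemma. By the {\it drift before $T$} of an adapted integrable sequence $Z_k$ we mean the values of $\E[Z_{k+1}-Z_k\mid\F_k]$ on $\{T>k\}$, for $k\geq0$.

\begin{lemma}
\label{lem:drift}
Let $T$ be a stopping time, $\delta>0$ and $c\geq0$.
\begin{itemize}
\item[(i)] If $Z_0\geq0$, $Z_k\leq c$ for all $k$, and the drift before $T$ is at least $\delta$, then $\E[T]\leq c/\delta$.
\item[(ii)] If $Z_0=0$, $Z_k\geq0$ for all $k$, $Z_T\geq c$ on $\{T<\infty\}$, and the drift before $T$ is at most $\delta$, then $\E[T]\geq c/\delta$.
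\end{itemize}
\end{lemma}
{\it Proof:} We have $\E[Z_{T\wedge m}-Z_0]=\sum_{k<m}\E[(Z_{k+1}-Z_k)\ind{T>k}]$. This gives $\delta\,\E[T\wedge m]\leq c$ in case (i), and $c\,\Prob(T\leq m)\leq\delta\,\E[T]$ in case (ii), where we may assume $\E[T]<\infty$. Let $m\to\infty$. \done

\section{Asymptotics of $n(\gamma)$ when the post-change pdf depends on $\gamma$}
\label{sec:main}

We begin with two bounds for fixed $\gamma$. Let $\psi(x)=e^xg(x)-f(x)$, so that $\psi(0)=0$ and $\psi'(x)=e^xg(x)\geq0$. The error terms in the two bounds are
\[
\Delta=\E_0|\psi(Y)|,\qquad
L_\epsilon=\E_0\big[|Y|\ind{|Y|>\epsilon}\big]+\E_1\big[|Y|\ind{|Y|>\epsilon}\big],\quad\epsilon>0.
\]

\begin{proposition}[Lower bound for every rule]
\label{prop:lower}
If $\Delta<D_0$ and $d(T)<\infty$, then $\E_0[T]<\infty$ and
\[
D_1\,d(T)\geq G\big((D_0-\Delta)\,\E_0[T]\big).
\]
\end{proposition}
{\it Proof:} Choose $h\geq0$ with $g(h)=D_1d(T)$. We must show that $(D_0-\Delta)\E_0[T]\leq f(h)$. Let
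\[
C_k=g(h)-D_1\E_1[(T-k)^+\mid\F_k].
\]
Given $\F_k$, the future observations have the same law under $\Prob_1$ as under a change at time $k+1$, so this conditional expectation is at most $d(T)$. On $\{T>k\}$ we also have $(T-k)^+=1+(T-k-1)^+$. Therefore
\begin{equation}
\label{C}
0\leq C_k\leq g(h),\qquad\text{and}\qquad \E_1[C_{k+1}\mid\F_k]=C_k+D_1\ \text{ on }\{T>k\}.
\end{equation}
Consider under $\Prob_0$ the sequence\footnote{It is integrable, as is $f(R_k)$. Indeed, both are bounded in absolute value by a multiple of $(1+R_k)e^{R_k}$, the statistic $R_k$ equals one of the sums $S_k-S_j$ with $0\leq j\leq k$, and $\E_0[(1+|S_k-S_j|)e^{S_k-S_j}]=1+\E_1|S_k-S_j|<\infty$.}
\[
Z_k=\Phi(R_k,C_k),\qquad\text{where}\quad \Phi(x,c)=ce^x-\psi(x)=f(x)+e^x\big(c-g(x)\big).
\]
It starts from $Z_0=C_0\geq0$. The mapping $x\mapsto\Phi(x,g(h))$ has derivative $e^x(g(h)-g(x))$, so its maximum over $[0,\infty)$ is attained at $h$. Thus $Z_k\leq\Phi(R_k,g(h))\leq f(h)$.

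On $\{T>k\}$, the change of measure $\E_0[e^{Y_{k+1}}(\cdot)\mid\F_k]=\E_1[\,\cdot\mid\F_k]$ for $\F_{k+1}$-measurable variables, together with (\ref{step}) and (\ref{C}), gives
\begin{align*}
\E_0[\Phi(R_k+Y_{k+1},C_{k+1})\mid\F_k]
&=f(R_k)+D_0+e^{R_k}\,\E_1[C_{k+1}-g(R_k+Y_{k+1})\mid\F_k]\\
&=Z_k+D_0 .
\end{align*}
It remains to account for the reflection at zero. If $x=R_k+Y_{k+1}$ is negative, then $Y_{k+1}\leq x<0$, and replacing $x$ by $R_{k+1}=0$ changes $\Phi(x,C_{k+1})$ by
\[
C_{k+1}(1-e^x)+\psi(x)\geq\psi(Y_{k+1})\geq-|\psi(Y_{k+1})|.
\]
So the drift of $Z_k$ before $T$ is at least $D_0-\Delta$, and Lemma~\ref{lem:drift}(i) applies. \done

\begin{proposition}[Bounds for CuSum]
\label{prop:upper}
If $h,\epsilon>0$ and $L_\epsilon<D_1$, then
\[
\E_0[\tau_h]\geq\frac{f(h)}{D_0},\qquad
\frac{g(h)}{D_1}\leq\E_1[\tau_h]\leq\frac{g(h)+2\epsilon}{D_1-L_\epsilon}.
\]
\end{proposition}
{\it Proof:} Since $f(x^+)\leq f(x)$ and $g(x^+)\leq g(x)$, (\ref{step}) shows that $f(R_k)$ has drift at most $D_0$ under $\Prob_0$, and that $g(R_k)$ has drift at most $D_1$ under $\Prob_1$. Lemma~\ref{lem:drift}(ii) gives the two lower bounds.

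For the upper bound, let $Z_k=g\big(\epsilon+\min(R_k,h+\epsilon)\big)$. As $g'\leq1$, we have $0\leq Z_k\leq g(h)+2\epsilon$. On $\{\tau_h>k\}$ write $r=R_k\in[0,h)$ and $y=Y_{k+1}$. Then $Z_k=g(\epsilon+r)$ and $Z_{k+1}=g(\epsilon+r+\tilde y)$, where $\tilde y$ is the point of $[-r,h+\epsilon-r]$ nearest to $y$.

If $|y|\leq\epsilon$, then $\tilde y\geq y$ and $\epsilon+r+y\geq0$, so $Z_{k+1}\geq g(\epsilon+r+y)$. For every $y$, the point $\tilde y$ lies between $0$ and $y$, and $|g'(u)|=|1-e^{-u}|\leq1+e^{-y}$ for $u\geq\min(0,y)$. Hence
\[
Z_{k+1}\geq g(\epsilon+r+y)-|y|(1+e^{-y})\ind{|y|>\epsilon}.
\]
The subtracted term has mean $L_\epsilon$ under $\Prob_1$. By (\ref{step}) the drift before $\tau_h$ is at least $D_1-L_\epsilon$, and Lemma~\ref{lem:drift}(i) applies. \done

Two devices in the proof of Proposition~\ref{prop:lower} are borrowed from Moustakides. One is to weight Lorden's conditional delays by means of the exponentiated CuSum statistic \cite{M86,M04}. The other is the comparison of $e^xg(x)$ with $f(x)$, which is extremal at the threshold \cite{M04}. In Proposition~\ref{prop:upper}, the quantities $f(h)/D_0$ and $g(h)/D_1$ are the classical approximations that neglect overshoot \cite{Khan,Siegmund}, and we claim no novelty for the fact that they are lower bounds. Inequalities for CuSum run lengths are also studied in \cite{Lotov}.

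We now let $\gamma\to\infty$. For $a<0<b$, the SPRT stops at $N=\inf\{k\geq1:S_k\notin(a,b)\}$, which is finite almost surely by the law of large numbers. The hypothesis of \cite[Eqs.~(6)--(7)]{RNT} is that, for all fixed boundaries $a<0<b$ and for $i=0,1$,
\begin{equation}
\label{overshoot}
\E_i[S_N-b\mid S_N\geq b]\to0,\qquad \E_i[S_N-a\mid S_N\leq a]\to0.
\end{equation}

\begin{lemma}
\label{lem:lindeberg}
Condition (\ref{overshoot}) implies the Lindeberg-type condition
\begin{equation}
\label{lindeberg}
L_\epsilon=o(D_0+D_1)\qquad\text{for every }\epsilon>0.
\end{equation}
\end{lemma}
{\it Proof:} Take $b=-a=\epsilon/4$ and let $V=|S_N|-b$ be the overshoot, so that $\E_i[V]\to0$. A step with $k\leq N$ and $|Y_k|>4b$ ends the test and forces $V\geq|Y_k|-2b\geq|Y_k|/2$. Since $Y_k$ is independent of $\{N\geq k\}$,
\[
\E_i[N]\;\E_i\big[|Y|\ind{|Y|>\epsilon}\big]
=\E_i\Big[\sum_{k=1}^N|Y_k|\ind{|Y_k|>\epsilon}\Big]\leq2\,\E_i[V].
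\]
Both $f$ and $g$ are at least $g(b)$ outside $(-b,b)$. By (\ref{step}) and Lemma~\ref{lem:drift}(ii), applied to $f(S_k)$ under $\Prob_0$ and to $g(S_k)$ under $\Prob_1$, we have $\E_i[N]\geq g(b)/D_i$. Hence $\E_i[|Y|\ind{|Y|>\epsilon}]=o(D_i)$ for $i=0,1$. \done

We can now prove the main result. Display (\ref{regimes}) is the statement of \cite[Prop.~3.3]{RNT}. The properties of $G(y)/y$ listed there were obtained in Section~\ref{sec:basic}.

\begin{proposition}[Asymptotics of $n(\gamma)$]
\label{prop:main}
Assume (\ref{overshoot}), or only (\ref{lindeberg}). Then $D_0\sim D_1$ and
\begin{equation}
\label{main}
n(\gamma)\sim\frac{G(\gamma D_0)}{D_1}.
\end{equation}
In particular,
\begin{equation}
\label{regimes}
n(\gamma)\sim
\begin{cases}
\dfrac{\log(\gamma D_0)}{D_1},&\text{if }\gamma D_0\to\infty,\\[2ex]
\dfrac{\gamma D_0}{D_1}\,\dfrac{G(y)}{y},&\text{if }\gamma D_0\to y\in(0,\infty),\\[2ex]
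\dfrac{\gamma D_0}{D_1},&\text{if }\gamma D_0\to0.
\end{cases}
\end{equation}
\end{proposition}
{\it Proof:} Since $\psi''(x)=xe^x$, the nonnegative function $\psi'$ grows as $x$ moves away from $0$, and so $|\psi(x)|\leq|x|e^xg(x)$. Also $|\psi(x)|\leq e^xg(x)+f(x)=x(e^x-1)\leq|x|(1+e^x)$. Use the first bound for $|Y|\leq\epsilon$ and the second for $|Y|>\epsilon$. As $\E_0[e^Yg(Y)]=D_1$ and $\E_0[f(Y)]=D_0$, we get
\[
|D_1-D_0|=|\E_0[\psi(Y)]|\leq\Delta\leq\epsilon D_1+L_\epsilon .
\]
Since $\epsilon$ is arbitrary, (\ref{lindeberg}) yields $\Delta=o(D_0+D_1)$. Therefore $D_0\sim D_1$, $\Delta=o(D_0)$ and $L_\epsilon=o(D_1)$.

Fix $\epsilon>0$ and take $\gamma$ large. The constant stopping time $\lceil\gamma\rceil$ meets the false alarm constraint. By Proposition~\ref{prop:upper}, so does $\tau_h$ when $f(h)=\gamma D_0$. Propositions~\ref{prop:lower} and~\ref{prop:upper}, with (\ref{concave}), thus give
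\begin{equation}
\label{sandwich}
\Big(1-\frac{\Delta}{D_0}\Big)\frac{G(\gamma D_0)}{D_1}\ \leq\ n(\gamma)\ \leq\
\min\Big\{\frac{G(\gamma D_0)+2\epsilon}{D_1-L_\epsilon},\ \lceil\gamma\rceil\Big\}.
\end{equation}
The left side is asymptotic to $G(\gamma D_0)/D_1$. For the right side it suffices to consider sequences along which $\gamma D_0$ has a limit in $[0,\infty]$. If the limit is $0$, then $\lceil\gamma\rceil\sim\gamma D_0/D_1\sim G(\gamma D_0)/D_1$. Otherwise $G(\gamma D_0)$ stays away from $0$, and we use the first term in the minimum, letting $\gamma\to\infty$ and then $\epsilon\to0$. This proves (\ref{main}).

Finally, (\ref{regimes}) follows because $G$ is continuous, with $G(y)\sim\log y$ at infinity and $G(y)\sim y$ at zero. \done

The same bounds characterize covertness and recover the run-length asymptotics of \cite[Prop.~3.2]{RNT}.

\begin{corollary}
Under (\ref{lindeberg}), $n(\gamma)=\Theta(\gamma)$ if and only if $\gamma D_0=O(1)$. Moreover, $\E_1[\tau_h]\sim g(h)/D_1$ and $\E_0[\tau_h]\sim f(h)/D_0$ for each fixed $h>0$.
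\end{corollary}
{\it Proof:} The first claim holds because $n(\gamma)/\gamma\sim G(\gamma D_0)/(\gamma D_0)$. Proposition~\ref{prop:upper} gives $D_1\E_1[\tau_h]\to g(h)$ and $D_0\E_0[\tau_h]\geq f(h)$. Proposition~\ref{prop:lower} gives $(D_0-\Delta)\E_0[\tau_h]\leq G^{-1}(D_1\E_1[\tau_h])\to f(h)$. \done

\begin{remark}[The boundaries in the hypothesis]
The quantifier on $a$ and $b$ in (\ref{overshoot}) is implicit in \cite{RNT}, whose proof lets both boundaries vary. A single pair would not suffice. Let $q$ be uniform on $(0,1)$, and let $q_\gamma$ equal $e$ on $(0,1/\gamma)$, $e^{-1}$ on $[1/\gamma,(1+e)/\gamma)$, and $1$ on the rest of $(0,1)$. Then $Y\in\{-1,0,1\}$, so integer boundaries $a<0<b$ are never overshot, and $D_0=D_1=(e-1)/\gamma$. Stopping at the first $k$ with $Y_k=1$ gives AT2FA $\gamma$ and worst-case delay $\gamma/e$. Hence $D_1n(\gamma)\leq1-1/e<0.64<g(1.4)<G(e-1)$, and (\ref{main}) fails.
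\end{remark}

\section{Application to Gaussian and exponential observations}
\label{sec:app}

The appendices of \cite{RNT} verify (\ref{overshoot}) for two models. To obtain $n(\gamma)$ we need only verify (\ref{lindeberg}). Since $L_\epsilon\leq\epsilon^{-2}(\E_0|Y|^3+\E_1|Y|^3)$, it is enough that
\begin{equation}
\label{third}
\E_0|Y|^3+\E_1|Y|^3=o(D_0+D_1).
\end{equation}

\subsection{Gaussian observations}

Let $q$ and $q_\gamma$ be the pdfs of $\mathcal N(0,1)$ and $\mathcal N(\mu,1+\sigma^2)$, where $(\mu,\sigma)\neq(0,0)$ tends to $(0,0)$ as $\gamma\to\infty$.

\begin{proposition}
With $\kappa=\mu^2/2+\sigma^4/4$, we have $n(\gamma)\sim G(\gamma\kappa)/\kappa$.
\end{proposition}
{\it Proof:} Here $D_1=\frac12\big(\mu^2+\sigma^2-\log(1+\sigma^2)\big)\sim\kappa$ and
\[
Y=\frac{\sigma^2X_1^2+2\mu X_1-\mu^2}{2(1+\sigma^2)}-\frac12\log(1+\sigma^2).
\]
For $|\mu|\leq1$ this gives $|Y|\leq(|\mu|+\sigma^2)(1+X_1^2)$. So $\E_i|Y|^3=O(\kappa^{3/2})$ for $i=0,1$, and (\ref{third}) holds. Apply Proposition~\ref{prop:main} and (\ref{concave}). \done

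\subsection{Exponential observations}

Let $q$ and $q_\gamma$ be exponential pdfs with rates $\lambda$ and $\lambda_\gamma$, where $\rho=\lambda_\gamma/\lambda\neq1$ tends to $1$ as $\gamma\to\infty$.

\begin{proposition}
With $\kappa=(1-\rho)^2/2$, we have $n(\gamma)\sim G(\gamma\kappa)/\kappa$.
\end{proposition}
{\it Proof:} Here $D_0=\rho-1-\log\rho\sim\kappa$ and $Y=\log\rho+(1-\rho)\lambda X_1$. Again $\E_i|Y|^3=O(\kappa^{3/2})$, and we conclude as before. \done

In both models the adversary is covert exactly when $\kappa=O(1/\gamma)$.

\section{Conclusion}
\label{sec:conclusion}

The three regimes found in \cite{RNT} all follow from the finite-$\gamma$ bounds (\ref{sandwich}), which rest on the two identities in (\ref{step}). The overshoot hypothesis enters only through (\ref{lindeberg}), a condition on a single observation. It would be interesting to describe $n(\gamma)$ when (\ref{lindeberg}) fails, that is, when rare and highly informative observations carry a positive share of the divergence.

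\end{document}
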